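\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\jd}{jd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Jung's Theorem for Intersections of Ellipsoids:\\ Counting Constraints instead of Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In optimal recovery, the smallest local worst-case error is the Chebyshev radius of the set of values consistent with model and data. Foucart and Liao showed that the S-procedure computes this radius for two quadratic constraints built from orthogonal projectors, and their proof exhibits two consistent elements at distance twice the radius. We ask how much of this survives for $k$ arbitrary ellipsoidal constraints and an arbitrary linear quantity of interest in a real Hilbert space. We prove that, whatever the dimension, the radius and the diameter obey Jung's inequality for dimension $4k-5$. In particular, two ellipsoids always obey the three-dimensional inequality. For large $k$, the number $4k-5$ improves to $2k+O(\sqrt{k})$, and it can never be lowered below $k$. On the way, we show that the S-procedure overestimates the Chebyshev radius in at most $k-1$ directions, which is optimal for every $k$, and half the diameter in at most $2k-3$ directions, which is optimal for $k=2,3,4,6,10$.
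\end{abstract}

\section{Background on Radii and Diameters of Information}

Optimal recovery \cite{MicRiv} deals with the estimation of a quantity $Qf$ when $f$ is known only to lie in a set $\cK$, which gathers the modeling assumptions and the observations. Throughout, $Q:H\to Z$ is a linear map between finite-dimensional real Hilbert spaces and
\begin{equation}
\label{DefK}
\cK=\{f\in H: q_1(f)\le 0,\ldots,q_k(f)\le 0\},
\qquad q_j(f)=\|R_jf-y_j\|^2-\eps_j^2 .
\end{equation}
The $R_j$ are Hilbert-space-valued linear maps. We assume that $\cK$ is nonempty and that $\bigcap_j\ker(R_j)=\{0\}$, so that $\cK$ is compact. We call $\cK$ an intersection of $k$ ellipsoids, although each of them may be a cylinder. One model constraint and one bound on the observation error give $k=2$. Larger values occur with several approximation spaces \cite{BCDDPW} or several levels of fidelity \cite{FouHen}.

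Two numbers are attached to the set $Y=Q(\cK)$ of consistent values:
\begin{itemize}
\item its Chebyshev radius $\rad(Y)=\min_{z\in Z}\max_{f\in\cK}\|Qf-z\|$, which is the least local worst-case error of any estimate;
\item its diameter $\diam(Y)=\max_{f,f'\in\cK}\|Qf-Qf'\|$, which measures the worst confusion between just two elements.
\end{itemize}
These are the local radius and diameter of information \cite{TWW}. One always has $\rad(Y)\ge\diam(Y)/2$, and this is the usual source of lower bounds on recovery errors. In the other direction, Jung's theorem \cite{Jung} says that a set lying in an affine space of dimension $n$ satisfies
\begin{equation}
\label{Jung}
\rad(Y)\le\sqrt{\frac{n}{2(n+1)}}\,\diam(Y).
\end{equation}
Regular simplices achieve equality. For general sets, the best dimension-free constant is therefore $1/\sqrt2$.

Upper bounds on the radius usually come from the S-procedure, which we describe geometrically. For a vector $c\in\bR^k$ with positive entries, written $c>0$, set
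\[
q_c=\sum_{j=1}^k c_jq_j,\qquad A_c=\sum_{j=1}^k c_jR_j^*R_j\succ0 .
\]
Let $f_c$ be the minimizer of $q_c$, i.e., the regularized estimate with parameter $c$, and let $\rho_c=\sqrt{-q_c(f_c)}$. Then $\cK$ is contained in the ellipsoid
\[
\cE_c=\{f\in H:q_c(f)\le0\}=\{f_c+h:\langle A_ch,h\rangle\le\rho_c^2\}.
\]
The semi-axes $\sigma_1(c)\ge\sigma_2(c)\ge\cdots$ of $Q(\cE_c)$ are the singular values of $\rho_cQA_c^{-1/2}$, followed by zeros. We put
\[
\beta_i=\inf_{c>0}\sigma_i(c),\qquad i\ge1 .
\]
Clearly $\rad(Y)\le\beta_1$. By homogeneity, $\beta_1^2=\inf\{\rho_c^2:A_c\succeq Q^*Q\}$, which is the value of a semidefinite program. For $k=2$, it is the program of Beck and Eldar \cite{BecEld}, as extended to general $Q$ in \cite[Theorem~2]{FouLia}.

\section{Our Contribution: a Jung Theorem without the Dimension}

Foucart and Liao \cite{FouLia}, building on \cite{FouLia0}, treated the case where $k=2$, $Q=\Id_H$, and both $R_j^*R_j$ are orthogonal projectors. Their certificate of exactness is a pair of elements of $\cK$ placed symmetrically about the Chebyshev center. It thus yields two equalities at once, namely
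\begin{equation}
\label{Exact}
\tfrac12\diam(Y)=\rad(Y)=\beta_1 .
\end{equation}
Neither holds in general. Our question is whether their failure is controlled by the number of constraints alone. For instance, can two ellipsoids in high dimension intersect in a set which is nearly as bad as a regular simplex?

If $Y$ is not a singleton, let its \emph{Jung dimension} be the real number $n$ that turns \eqref{Jung} into an equality, i.e.,
\[
\jd(Y)=\frac{2\rad(Y)^2}{\diam(Y)^2-2\rad(Y)^2}\in[1,\dim Z].
\]
Let $n(k)$ be the supremum of $\jd(Q(\cK))$ over all spaces $H,Z$, all maps $Q$, and all intersections $\cK$ of $k$ ellipsoids. By central symmetry, $n(1)=1$. Our main result is that $n(k)$ is finite and grows linearly.

\begin{theorem}
\label{ThmJung}
For every $k\ge2$,
\[
k\le n(k)\le\min\{4k-5,\;2k+C\sqrt k\},
\]
where $C$ is an absolute constant. In particular, every linear image $Y$ of an intersection of two ellipsoids satisfies
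\[
\rad(Y)\le\sqrt{3/8}\,\diam(Y),
\]
and no constant smaller than $\sqrt{1/3}$ can replace $\sqrt{3/8}$.
\end{theorem}

Thus the worst ratio of radius to diameter is $1/\sqrt2-\Theta(1/k)$. For one model constraint and one error bound, the optimal local error exceeds the two-point lower bound by less than $22.5\%$, and it can exceed it by more than $15.4\%$. The latter already happens with the projectors of \cite{FouLia}, once $Q$ is allowed to differ from the identity. We do not determine $n(k)$ exactly.

The bound $4k-5$ comes from a result on the second equality in \eqref{Exact}. The ratio $\beta_1/\rad(Y)$ can be arbitrarily large, but only a few axes are to blame.

\begin{theorem}
\label{ThmAxes}
Let $k\ge2$. For every intersection $\cK$ of $k$ ellipsoids and every $Q$, the set $Y=Q(\cK)$ satisfies
\begin{equation}
\label{Axes}
\beta_k\le\rad(Y)\qquad\mbox{and}\qquad\beta_{2k-2}\le\tfrac12\diam(Y).
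\end{equation}
The first index is optimal for every $k$, since $\beta_{k-1}/\rad(Y)$ can be arbitrarily large. As for the second, if $k-1$ is a sum of $\ell$ numbers from $\{1,2,3,5,9\}$, repetitions allowed, then $\beta_{2k-2-\ell}>\diam(Y)/2$ can occur. In particular, the second index is optimal for $k\in\{2,3,4,6,10\}$.
\end{theorem}

In terms of recovery, the first inequality says the following. Up to an arbitrarily small tolerance, some regularized estimate $Qf_c$ has worst-case error at most $\rad(Y)$ once $k-1$ orthogonal components of the error are disregarded.

We now compare these statements with earlier work. Apart from the projector case, the relaxation is known to be exact for two ellipsoids in a complex space \cite{BecEld} and for $k\le\dim H$ balls \cite{Beck}; see \cite{XYW} for more balls. Both facts follow from $\beta_k\le\rad(Y)\le\beta_1$, because $\sigma_k(c)=\sigma_1(c)$ for all $c$ in both situations. Foucart and Hengartner \cite{FouHen} gave an orthogonality criterion for exactness when $k=2$. Without exactness, the guarantees we know of bound a ratio rather than a number of directions. The loss is logarithmic in $k$ for concentric ellipsoids \cite{NRT}. In general, $\cK$ lies between two concentric homothetic ellipsoids with ratio $k$ \cite{ZhaXia}, which gives only $\rad(Y)\le k\diam(Y)/2$. We are not aware of any earlier dimension-free improvement of the constant $1/\sqrt2$, even for $k=2$.

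The closest relatives of Theorem \ref{ThmAxes} bound the number of negative eigenvalues of some combination of quadratic forms. They include the lemmas of Yuan \cite{Yuan} for two forms and of Chen and Yuan \cite{CheYua} for three, as well as the topological theory of Agrachev and Lerario \cite{AgrLer}. From them we borrow the principle that a large index forces a system of quadratic inequalities to have a solution. Here the center $f_c$ and the size $\rho_c$ depend nonlinearly on $c$, so our forms do not make up a linear pencil, and we give a direct argument.

Finally, Theorem \ref{ThmJung} cannot be deduced from \eqref{Jung} by bounding the number of points that support the Chebyshev ball. On the hyperplane $\sum_ix_i=1$ of $\bR^N$, with distinct $s_1,\ldots,s_N$ close to~$1$, consider
\[
\phi_0=\sum_ix_i^2-1,\qquad\phi_1=\sum_is_ix_i^2-t,\qquad\phi_2=\sum_is_i^2x_i^2-t^2,\qquad\mbox{where }t=\sum_is_ix_i .
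\]
All three define ellipsoids through the basis vectors $e_1,\ldots,e_N$, with centers near their barycenter. On $\cK=\{\phi_0\le0,\phi_2\le0\}$, we have $t>0$, and the identity
\[
\phi_2-2t\phi_1+t^2\phi_0=\sum_i(s_i-t)^2x_i^2
\]
gives $\phi_1\le0$, with equality only at the $e_i$. For the norm $(\sum_is_ih_i^2)^{1/2}$, the Chebyshev ball of this intersection of two ellipsoids is therefore $\{\phi_1\le0\}$, and all $N$ contact points are needed to express its center as a convex combination.

\section{The S-Procedure Errs in Few Directions: Proof of Theorem \ref{ThmAxes}}

The plan is to pick a far-out point on the boundary of each $\cE_c$, continuously in $c$, and then to use Brouwer's theorem to find one of these points in $\cK$. Eigenvectors cannot in general be chosen continuously, so the first step requires a lemma.

\begin{lemma}
\label{LemSelect}
Let $D$ be homeomorphic to $[0,1]^m$, $m\ge1$, and let $B(c)$, $c\in D$, be a continuous family of self-adjoint operators on $H$, each with at least $m$ positive eigenvalues. Then there is a continuous map $h:D\to H$ such that $\langle B(c)h(c),h(c)\rangle>0$ for all $c\in D$.
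\end{lemma}

\begin{proof}
Take $D=U\times[0,1]$, where $U=[0,1]^{m-1}$ is a point if $m=1$, and write $c=(u,t)$. By compactness, the $m$th largest eigenvalue of $B$ is at least some $3\eta>0$. Approximating $B$ within $\eta$ by a polynomial family and subtracting $\eta\,\Id$ gives a family which is $\preceq B$ and whose $m$th eigenvalue is at least $\eta$. After rescaling, we may thus assume that $B$ is Lipschitz and has $m$ eigenvalues $\ge2$ everywhere.

Let $T(u,t)$ be the positive part of $B(u,t)-\Id$. It is Lipschitz, since taking the positive part is the metric projection onto a convex cone in the Frobenius norm. It has $m$ eigenvalues $\ge1$, and
\begin{equation}
\label{Margin}
\langle B(u,t)h,h\rangle\ge\|h\|^2\qquad\mbox{for all $h$ in the range of }T(u,t).
\end{equation}

\medskip\noindent\underline{General position.}
Fix $t$ and a Lipschitz map $g:U\to H$. We claim that almost every $v$ in the unit ball of $H$ satisfies
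\[
T(u,t)(g(u)+v)\ne0\qquad\mbox{for all }u\in U.
\]
Cut $U$ into $L^{m-1}$ cubes of side $1/L$. If the expression vanishes somewhere in the cube centered at $u_0$, then $\|T(u_0,t)(g(u_0)+v)\|=O(1/L)$, uniformly in $u_0$ and $v$. In an orthonormal eigenbasis of $T(u_0,t)$, this confines $m$ coordinates of $v$ to intervals of length $O(1/L)$. The exceptional set therefore has volume $O(L^{m-1}L^{-m})$, and the claim follows as $L\to\infty$.

\medskip\noindent\underline{Sweeping through the cube.}
Choose $N$ such that $\|B(u,t)-B(u,t')\|\le1/4$ whenever $|t-t'|\le1/N$, and set $t_i=i/N$. Starting from $h_{-1}=0$, the claim lets us define successively nowhere vanishing Lipschitz maps
\[
h_i(u)=T(u,t_i)(h_{i-1}(u)+v_i),\qquad i=0,\ldots,N .
\]
Write $C_i(u)=B(u,t_i)-\Id/4$. For $i\ge1$, we take $v_i$ so small that $\|C_i(u)v_i\|\le\|h_{i-1}(u)\|/4$ on $U$.

Fix $i\ge1$ and drop $u$ from the notation. Since $C_i\succeq B(t_{i-1})-\Id/2$, inequality \eqref{Margin} gives
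\[
\langle C_ih_{i-1},h_{i-1}\rangle\ge\tfrac12\|h_{i-1}\|^2,\qquad\langle C_ih_i,h_i\rangle\ge\tfrac12\|h_i\|^2 .
\]
Moreover, $C_iT(t_i)\succeq0$, so that $\langle C_ih_i,h_{i-1}+v_i\rangle\ge0$ and hence
\[
\langle C_ih_i,h_{i-1}\rangle\ge-\tfrac14\|h_{i-1}\|\|h_i\|.
\]
These three inequalities show that the quadratic form of $C_i$ is positive on the segment from $h_{i-1}$ to $h_i$. As $B(t)\succeq C_i$ for $t\in[t_{i-1},t_i]$, the piecewise linear interpolation in $t$ of $h_0,\ldots,h_N$ is the required map.
\end{proof}

For $\delta>0$, let $\cK_\delta=\{f\in H:q_j(f)\le\delta\mbox{ for all }j\}$. These compact sets decrease to $\cK$ as $\delta\to0$, and hence converge to it in the Hausdorff distance. By the min-max principle, for $s>0$, one has $\sigma_i(c)\ge s$ if and only if
\begin{equation}
\label{Long}
\rho_c^2\|Qh\|^2\ge s^2\langle A_ch,h\rangle
\end{equation}
holds on some $i$-dimensional subspace of $H$.

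\begin{proposition}
\label{PropFix}
Let $k\ge2$, let $s>0$, and let $G_c$, $c>0$, be a continuous family of linear maps from $H$ into a Euclidean space. Suppose that, for every $c>0$, inequality \eqref{Long} holds on a $(k-1)$-dimensional subspace of $\ker(G_c)$. Then, for every $\delta>0$, there are $c>0$ and $h\in H$ such that
\[
G_ch=0,\qquad\|Qh\|\ge s,\qquad f_c+h\in\cK_\delta .
\]
\end{proposition}

\begin{proof}
The hypothesis forces $\rho_c>0$ for all $c>0$. Let $\Delta$ be the standard simplex of $\bR^k$, let $\one=(1,\ldots,1)$, and put $t=\delta/\rho_\one^2$ and $D=\Delta+t\one$. For an integer $\nu\ge1$, each of the operators
\[
B(c)=\rho_c^2Q^*Q-(s^2-1/\nu)A_c-\nu\,G_c^*G_c,\qquad c\in D,
\]
has at least $k-1$ positive eigenvalues. Take $h(c)$ from Lemma \ref{LemSelect} and rescale it so that $\langle A_ch(c),h(c)\rangle=\rho_c^2$. Then
\begin{equation}
\label{Section}
q_c(f_c+h(c))=0\qquad\mbox{and}\qquad\rho_c^2\big(\|Qh(c)\|^2-s^2+1/\nu\big)>\nu\|G_ch(c)\|^2 .
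\end{equation}
For $\tau\in\Delta$ and $c=\tau+t\one$, define
\[
w_j(\tau)=(q_j+tq_\one)(f_c+h(c)),\qquad j=1,\ldots,k.
\]
The equality in \eqref{Section} reads $\langle\tau,w(\tau)\rangle=0$.

We now use the standard argument for the existence of market equilibria (cf.\ \cite{Deb}). With $w^+$ denoting the entrywise positive part of $w(\tau)$, the map $\tau\mapsto(\tau+w^+)/(1+\|w^+\|_1)$ has a fixed point in $\Delta$. There $w^+=\|w^+\|_1\tau$, and taking the inner product with $w$ gives $w^+=0$. For the corresponding $c$ and for $h=h(c)$, we obtain
\[
q_j(f_c+h)\le-tq_\one(f_c+h)\le t\rho_\one^2=\delta,\qquad j=1,\ldots,k .
\]
As $\nu\to\infty$, these pairs $(c,h)$ stay in a compact set. By the inequality in \eqref{Section}, any limit point has the required properties.
\end{proof}

We can now establish the four assertions of Theorem \ref{ThmAxes}. For the two inequalities, we may assume that the left-hand side is positive.

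\medskip\noindent\underline{The radius inequality.}
Let $z$ be the Chebyshev center of $Y$. Take $s=\beta_k$ and $G_ch=\langle Qf_c-z,Qh\rangle$. Since $G_c$ has rank at most one, Proposition \ref{PropFix} applies. It provides $f_c+h\in\cK_\delta$ with
\[
\|Q(f_c+h)-z\|^2=\|Qf_c-z\|^2+\|Qh\|^2\ge\beta_k^2 .
\]
Letting $\delta\to0$ gives $\rad(Y)\ge\beta_k$.

\medskip\noindent\underline{The diameter inequality.}
Take $s=\beta_{2k-2}$ and
\begin{equation}
\label{Orth}
G_ch=\big(\langle\nabla q_j(f_c),h\rangle\big)_{j=1}^k .
\end{equation}
For $k=2$, the equation $G_ch=0$ is the orthogonality condition used in \cite{FouLia0,FouLia,FouHen}. Since $\sum_jc_j\nabla q_j(f_c)=0$, the map $G_c$ has rank at most $k-1$, so Proposition \ref{PropFix} applies again. When $G_ch=0$, we have $q_j(f_c-h)=q_j(f_c+h)$ for all $j$. Thus both $f_c+h$ and $f_c-h$ lie in $\cK_\delta$, and $\diam(Q(\cK_\delta))\ge2\beta_{2k-2}$. We conclude by letting $\delta\to0$.

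\medskip\noindent\underline{Sharpness for the radius.}
In both examples below, $Q$ is the identity, $c$ is normalized by $\sum_jc_j=1$, and $b_1,\ldots,b_k$ are vectors that span $\bR^{k-1}$ and sum to zero. On $H=\bR^{k-1}$, consider the balls given by
\[
q_j(w)=\eta\|w\|^2+\langle b_j,w\rangle-1,\qquad\eta>0 .
\]
Their intersection lies in a simplex independent of $\eta$. On the other hand, $A_c=\eta\,\Id$ and $\rho_c^2\ge-q_c(0)=1$. Hence $\beta_{k-1}\ge\eta^{-1/2}$, which is unbounded as $\eta\to0$.

\medskip\noindent\underline{Sharpness for the diameter.}
For $\nu=0,1,2,4,8$, let $\mathbb A_\nu$ denote $\{0\}$, the reals, the complex numbers, the quaternions, and the octonions, respectively. The Hopf-type map
\[
(u,v)\in\mathbb A_\nu^2\mapsto(|u|^2-|v|^2,\,uv)\in\bR^{\nu+1}
\]
is quadratic and vanishes only at the origin. Every linear combination of its components is nonpositive on one of the $\nu$-dimensional subspaces $\{u=0\}$ and $\{v=0\}$. If $k-1=\sum_{i=1}^\ell(\nu_i+1)$, the Cartesian product of $\ell$ such maps is a quadratic map $F:X\to\bR^{k-1}$. It vanishes only at the origin, and each form $\langle b,F\rangle$ is nonpositive on a subspace of dimension $k-1-\ell$.

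On $H=X\times\bR^{k-1}$, set
\[
q_j(x,w)=\|x\|^2+\|w\|^2-1+\eta\,\langle b_j,F(x)+w\rangle,
\]
with $\eta>0$ small enough for the quadratic parts to be positive definite. For every $c$, we have $\rho_c\ge1$, and $\langle A_ch,h\rangle\le\|h\|^2$ on a subspace of dimension $2k-2-\ell$. Hence $\beta_{2k-2-\ell}\ge1$.

Averaging the $q_j$ shows that $\cK$ lies in the unit ball and that all the $q_j$ vanish at any unit vector $(x,w)\in\cK$, so that $F(x)+w=0$. If the opposite vector also belonged to $\cK$, we would have $F(x)-w=0$, whence $w=0$ and $x=0$, which is absurd. By compactness, $\diam(\cK)<2$. The proof of Theorem \ref{ThmAxes} is complete.

\begin{remark}
Proposition \ref{PropFix} also explains \eqref{Exact}. In the projector case, the vector $g=c_1\nabla q_1(f_c)=-c_2\nabla q_2(f_c)$ lies in the ranges of both projectors. Thus $A_cg=(c_1+c_2)g$, while $A_c\preceq(c_1+c_2)\Id$. If $\dim H\ge2$, the smallest eigenvalue of $A_c$ therefore has an eigenvector orthogonal to $g$, and the proposition applies with \eqref{Orth} and $s=\beta_1$. The restriction on the dimension is needed: for $[-1,1]\cap[0,2]$, the radius is $1/2$ and $\beta_1=\sqrt3/2$.
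\end{remark}

\section{Radius versus Diameter: Proof of Theorem \ref{ThmJung}}

The theorem follows from three facts, which we justify in turn:
\begin{enumerate}
\item[(i)] $n(k)\ge k$;
\item[(ii)] $n:=\jd(Q(\cK))$ always satisfies $n\le4k-5$;
\item[(iii)] it also satisfies $n-21\sqrt n\le2k+4$.
\end{enumerate}

\noindent\underline{Justification of (i).}
We work on the affine space of pairs $(x,t)\in\bR^k\times\bR^k$ with $\sum_jt_j=1$, which a translation makes linear. For $\eta>0$, let
\[
q_j(x,t)=x_j^2+\eta t_j^2-(1+\eta)t_j,\qquad Q(x,t)=\big(x,\sqrt{k/2}\;t\big).
\]
Completing the square puts these constraints in the form \eqref{DefK}. The $2k$ points $(\pm e_j,e_j)$ belong to $\cK$. The squared radius is at least the variance of the uniform distribution on their images, i.e.,
\[
\rad(Y)^2\ge1+\frac k2\Big(1-\frac1k\Big)=\frac{k+1}2 .
\]
Now let $(x,t),(x',t')\in\cK$. The $t_j$ and $t_j'$ are nonnegative, so $u=(\sqrt{t_j})_j$ and $u'=(\sqrt{t_j'})_j$ are unit vectors. Put $\theta=\langle u,u'\rangle$. From $|x_j|\le\sqrt{1+\eta}\,u_j$ and $|x_j'|\le\sqrt{1+\eta}\,u_j'$, we get
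\[
\|x-x'\|^2\le(1+\eta)\|u+u'\|^2=(1+\eta)(2+2\theta).
\]
Since $t-t'$ is the diagonal of $uu^\top-u'u'^\top$, we also have $\|t-t'\|^2\le2-2\theta^2$. Consequently,
\[
\diam(Y)^2\le(1+\eta)\max_\theta\big(2+2\theta+k(1-\theta^2)\big)=(1+\eta)\frac{(k+1)^2}k .
\]
It follows that $1+1/\jd(Y)\le(1+\eta)(1+1/k)$, and (i) is obtained as $\eta\to0$.

For $k=2$, the change of variable $w=\sqrt\eta\,(t_1-(1+\eta)/(2\eta))$ turns this example into one with $R_1(x_1,x_2,w)=(x_1,0,w)$, $y_1=0$, and $R_2(x_1,x_2,w)=(x_2,w)$. This is the setting of \cite[Theorem~1]{FouLia}, except that the quantity of interest is $\mathrm{diag}(1,1,\sqrt{2/\eta})$.

\medskip\noindent\underline{Preparation for (ii) and (iii).}
It is classical that the Chebyshev center of a compact subset of a Euclidean space is a convex combination of the points of the set farthest from it. After translating and rescaling, we may thus assume that $\rad(Y)=1$ and that there are unit vectors $z_1,\ldots,z_N\in Y$ and weights $p_i>0$ with $\sum_ip_i=1$ and $\sum_ip_iz_i=0$. We write $\bE_i$ for the average over $i$ with these weights, and $\bE_{i,l}$ for the average over two independent indices. Set
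\[
a=\frac1n=\frac{\diam(Y)^2}2-1\in(0,1],\qquad\Gamma_{il}=\langle z_i,z_l\rangle .
\]
In view of $\|z_i-z_l\|\le\diam(Y)$, we have
\begin{equation}
\label{Gram}
-a\le\Gamma_{il}\le1,\qquad\bE_l\Gamma_{il}=0,\qquad\mbox{and hence}\qquad\bE_l|\Gamma_{il}|\le2a .
\end{equation}

\medskip\noindent\underline{Justification of (ii).}
We first show that the $z_i$ have variance at most $a$ in every direction. This is the Perron--Frobenius bound for the nonnegative kernel $a+\Gamma$. For a unit vector $e$, let $u_i=\langle z_i,e\rangle$ and $\lambda=\bE_iu_i^2$. Using \eqref{Gram} and $\bE_iu_i=0$, we find
\[
0\le\tfrac12\bE_{i,l}\big[(a+\Gamma_{il})(u_i-u_l)^2\big]=a\lambda-\|\bE_i[u_iz_i]\|^2\le a\lambda-\lambda^2,
\]
so that $\lambda\le a$.

Given $c>0$, let $\Pi$ be the orthogonal projector of $Z$ that removes the $2k-3$ longest axes of $Q(\cE_c)$, or all of them if there are fewer. As the $z_i$ have mean zero and lie in $Q(\cE_c)$,
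\[
\bE_i\|\Pi z_i\|^2\le\bE_i\|\Pi(z_i-Qf_c)\|^2\le\sigma_{2k-2}(c)^2 .
\]
Therefore $1=\bE_i\|z_i\|^2\le(2k-3)a+\sigma_{2k-2}(c)^2$. Taking the infimum over $c$ and invoking \eqref{Axes}, we arrive at
\[
1\le(2k-3)a+\frac{\diam(Y)^2}4=(2k-3)a+\frac{1+a}2 .
\]
This is $1\le(4k-5)a$, as desired.

\medskip\noindent\underline{Justification of (iii): Part 1.}
We show here that $\Gamma$ is close to a matrix of rank at most $k+2$. The idea of factorizing a matrix of slacks through Lagrange multipliers comes from the theory of extended formulations \cite{Yan,GPT}.

Two reductions are made. First, replacing $\cK$ by $\cK_\delta$ before choosing the $z_i$, and letting $\delta\to0$ at the end, we may assume that the constraints are strictly feasible. Second, we replace $H$ by $H\times\bR^k$, the function $q_j(f)$ by $q_j(f)+\xi_j^2$, and $Q$ by $(f,\xi)\mapsto Qf$. This preserves $Y$ and strict feasibility. It allows us to write $z_i=Qf_i$ with $q_j(f_i)=0$ for all $i$ and $j$.

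For two indices $i,m$, let $\gamma_{im}=\max_{z\in Y}\langle z_i-z_m,z-z_i\rangle\ge0$. With $d=\diam(Y)$, we have
\begin{equation}
\label{Gap}
\gamma_{im}+\gamma_{mi}\le d\,\|z_i-z_m\|-\|z_i-z_m\|^2\le\frac{d^2-\|z_i-z_m\|^2}2=a+\Gamma_{im}.
\end{equation}
The affine function $L_{im}(f)=\gamma_{im}-\langle z_i-z_m,Qf-z_i\rangle$ is nonnegative on $\cK$, and
\begin{equation}
\label{Slack}
L_{im}(f_l)=\gamma_{im}+1-\Gamma_{im}-\Gamma_{il}+\Gamma_{ml}\le1+a-\Gamma_{il}+\Gamma_{ml}.
\end{equation}
In particular, $L_{im}(f_l)\le4$ and $\bE_lL_{im}(f_l)\le1+a$.

By convex Lagrange duality, there is $c=c(i,m)\in\bR_+^k$ such that $L_{im}+q_c\ge0$ on all of $H$. Being a nonnegative quadratic function, $L_{im}+q_c$ equals $\|S(\cdot)\|^2$ for some affine map $S$. Since $q_c$ vanishes at every $f_l$, we have $\|S(f_l)\|^2=L_{im}(f_l)$, and in particular $\|S(f_i)\|^2=\gamma_{im}$. Comparing quadratic parts gives
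\begin{equation}
\label{Factor}
\sum_{j=1}^kc_j(i,m)\,\|R_j(f_l-f_i)\|^2=\|S(f_l)-S(f_i)\|^2=L_{im}(f_l)+\gamma_{im}+E_{ml},
\end{equation}
where $E_{ml}=-2\langle S(f_l),S(f_i)\rangle$ also depends on $i$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{Err}
|E_{ml}|\le4\sqrt{\gamma_{im}},\qquad\bE_lE_{ml}^2\le4(1+a)\gamma_{im}.
\end{equation}
For fixed $i$, the left-hand side of \eqref{Factor} is a matrix in $(m,l)$ of rank at most $k$. By \eqref{Slack}, the right-hand side is $\Gamma_{ml}+E_{ml}$ plus a function of $m$ plus a function of $l$. Hence $\rank(\Gamma+E)\le k+2$.

\medskip\noindent\underline{Justification of (iii): Part 2.}
We now choose $i$ so that $E$ is small on most rows. Let $J_i=\{m:\Gamma_{im}\le\sqrt a\}$. The kernel $W=a+\Gamma$ is nonnegative and $\bE_mW_{im}=a$, so Markov's inequality gives $\sum_{m\notin J_i}p_m\le\sqrt a$ for every $i$. Moreover,
\[
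\kappa:=\bE_{i,m}\Gamma_{im}^2=\bE_{i,m}[W_{im}\Gamma_{im}]\le a^{3/2}+\bE_{i,m}[W_{im}1_{m\notin J_i}],
\]
so that $\bE_{i,m}[W_{im}1_{m\in J_i}]\le a+a^{3/2}-\kappa$. The relation $m\in J_i$ is symmetric in $i$ and $m$. Thus, by \eqref{Gap}, there is an index $i$, fixed from now on, for which
\begin{equation}
\label{Choice}
g:=\sum_{m\in J_i}p_m\gamma_{im}\le\frac{a+a^{3/2}-\kappa}2\le a .
\end{equation}

Consider the matrix $M$ with entries $\sqrt{p_mp_l}\,(\Gamma_{ml}+E_{ml})$, $m,l\in J_i$. Its rank is at most $k+2$. From \eqref{Gram}, \eqref{Err}, \eqref{Choice}, and $\sum_{m\in J_i}p_m\sqrt{\gamma_{im}}\le\sqrt g$, we derive
\begin{align*}
\tr M&\ge1-\sqrt a-4\sqrt g\ge1-5\sqrt a,\\
\|M\|_F^2&\le\kappa+16a\sqrt g+4(1+a)g\le2a+22a^{3/2}.
\end{align*}
We finish with $(\tr M)^2\le\rank(M)\|M\|_F^2$, the usual tool for perturbed identity matrices \cite{Alon}. If $n=1/a\ge121$, it yields
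\[
2(k+2)\ge n\,\frac{(1-5\sqrt a)^2}{1+11\sqrt a}\ge n(1-10\sqrt a)(1-11\sqrt a)\ge n-21\sqrt n .
\]
If $n<121$, then (iii) holds because its left-hand side is negative. Since (iii) implies $n\le2k+C\sqrt k$, Theorem \ref{ThmJung} is proved.

\section{Some Open Questions}

The orders of growth are settled above, but several exact values are not.

\begin{enumerate}
\item \emph{Is $n(k)=k$?}

Even for $k=2$, we only know that $2\le n(2)\le3$. The sets in the justification of (i) have dimension $2k-1$, yet the ratio obtained from them is precisely that of a regular simplex of dimension $k$. We do not know whether this is a coincidence.

\item \emph{Is the index $2k-2$ in \eqref{Axes} optimal for every $k$?}

One can always take $\ell\le(k-1)/9+2$ in Theorem \ref{ThmAxes}, so the optimal index lies between $17k/9-O(1)$ and $2k-2$. Our examples reach the upper end only when a real division algebra is available, or when $k=2$.

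\item \emph{Can the exceptional directions be found efficiently?}

The number $\beta_1$ comes from a semidefinite program, whereas the definition of $\beta_k$ calls for a global minimization over $k-1$ parameters. It would be useful to compute a parameter $c$ with $\sigma_k(c)$ close to or below $\rad(Y)$ in time polynomial in both $k$ and the dimension.
\end{enumerate}

\end{document}
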